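# Safe Value Functions from the Intermediate Value Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalizing failure is a common way to make optimal controllers safe. Massiani, Heim, Solowjow, and Trimpe justified this practice in continuous and discrete time: if the values of viable and unviable states are separated by a gap, then every optimal controller of the penalized problem is safe and solves the constrained problem. We give a short proof of their theorem. The return that a fixed controller has yet to collect varies continuously along its trajectory, so it cannot cross a gap. In discrete time, a single step cannot bridge the gap either. The argument needs no auxiliary controller, no passage to the limit, and no Bellman optimality equation. We also derive their explicit penalty threshold, and show that it needs a correction when the reward has a negative supremum on the unviable states.

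## I. Introduction

Value functions rank states by what can still be earned from them. A penalty on failure lowers the rank of the states from which failure is unavoidable, and one hopes that optimal controllers then stay away from those states while performing the original task as well as safety permits.

Massiani et al. [1] turned this hope into a theorem. Their *zeroth-order condition* asks that unviable states be worth strictly less than viable ones, and their main theorem states that this makes the penalized value function *safe*. They deduce that a finite penalty suffices when the time to failure is bounded. Their proof takes an unsafe controller and builds a better one, which switches to a backup just before leaving the viability kernel.

We show that no competing controller has to be built. Follow an optimal controller and record its remaining return. This number lies above the gap while the state is viable, and below the gap otherwise. It is also a rescaled tail of an integral, hence continuous in time. It therefore never changes sides.

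### A. Related Work

The notion of a safe value function, the zeroth-order condition, and the threshold $p^\star$ all come from [1], which builds on viability theory [2]. Our contribution is the proof.

The closest short argument is due to Thomas, Luo, and Ma [3, Lemma 3.1]. In discrete time and with bounded time to failure, they compare the optimal action values of a safe and an unsafe action, using global bounds on the reward. The discrete-time half of our proof adapts this one-step comparison, as well as their geometric-series bound on safe returns. Their argument relies on a step at which viability is lost. Continuous time offers no such step, and this causes most of the work in [1].

Penalties that enforce safety in Markov decision processes are also studied in [4], [5], and with entropy regularization in [6]. Tan et al. [7] use the gap in values produced by a survival reward to obtain discrete-time barrier functions, and note that it tolerates approximation errors.

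Proving safety with a scalar function along trajectories is familiar from barrier certificates [8], and continuity of the remaining return is classical. To our knowledge, it has not been observed that this continuity suffices for the continuous-time theorem of [1].

### B. Outline

Sections II and III fix the setting. Section IV states the main theorem and derives the penalty threshold. Section V compares proofs and treats other notions of optimality, and Section VI concludes. Appendix A gives the complete proof of the main theorem. Appendix B gives the counterexample announced in Remark 1.

## II. Preliminaries and Notations

We work in the setting of [1].

### A. Dynamical Systems

Time is $\mathbb T=\mathbb R^+$ with the Lebesgue measure, or $\mathbb T=\mathbb N$ with the counting measure. States lie in $\mathcal X\subset\mathbb R^n$ and inputs in $\mathcal U\subset\mathbb R^k$. The set $\mathfrak U$ consists of the measurable feedback controllers $u:\mathcal X\to\mathcal U$, and the dynamics are

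$$\dot x_t=f(x_t,u(x_t))\qquad\text{or}\qquad x_{t+1}=f(x_t,u(x_t)).$$

Each controller $u$ and initial state $x_0=x$ are assumed to determine a unique trajectory $(x_t)$, continuous if $\mathbb T=\mathbb R^+$. In particular, restarting $u$ from $x_t$ produces the tail $(x_{t+s})_s$.

A nonempty closed set $\mathcal X_F$ represents failure. Let $t_f\in\mathbb T\cup\{\infty\}$ be the first time at which the trajectory is in $\mathcal X_F$. After that time, the system rests in a sink outside $\mathcal X$, with no further reward or penalty.

### B. Optimality

Let $r:\mathcal X\times\mathcal U\to\mathbb R$ be bounded and measurable, and let $\gamma=e^{-1/\tau}$ with $\tau>0$. Writing $r_t=r(x_t,u(x_t))$, the *return* is

$$G(x,u)=\int_{[0,t_f]}\gamma^t r_t\,dt .$$

### C. Safety and Viability

A controller is *safe for $x$* if $t_f=\infty$. The *viability kernel* $\mathcal X_V$ consists of the states for which some controller is safe. Its complement $\mathcal X_U$ contains $\mathcal X_F$. A controller is *safe* if it is safe for every $x\in\mathcal X_V$, and $\mathfrak U_{\rm safe}$ denotes the set of safe controllers. As in [1], we take $\mathcal X_V$ and $\mathfrak U_{\rm safe}$ to be nonempty.

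A trajectory that never fails remains in $\mathcal X_V$, since none of its tails fails.

It is equally standard that a trajectory starting at $x\in\mathcal X_U$ remains in $\mathcal X_U$ until it fails. We need this only for the penalty threshold, and recall the reason. Suppose $u$ leads from $x$ to a state $y$ for which some $b$ is safe. The forward orbit $O$ of $y$ under $b$ is $\sigma$-compact, so the controller equal to $b$ on $O$ and to $u$ elsewhere is measurable. Its trajectory from $x$ meets $O$ before failing, for otherwise it would be the trajectory of $u$, which contains $y$. It then stays in $O$, contradicting $x\in\mathcal X_U$.

## III. Problem Statement: Exact Penalization of Failure

Given an initial distribution $\mu$ supported in $\mathcal X_V$, the constrained problem is

$$\sup_{u\in\mathfrak U_{\rm safe}}\mathbb E_{x\sim\mu}[G(x,u)].\tag{$\mathcal C$}$$

Its value function is $V(x)=\sup_{u\in\mathfrak U_{\rm safe}}G(x,u)$ for $x\in\mathcal X_V$. For a penalty $p\ge0$, the penalized problem is

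$$V_p(x)=\sup_{u\in\mathfrak U}J(x,u),\qquad J(x,u)=G(x,u)-p\,\gamma^{t_f},\tag{$\mathcal P$}$$

with $\gamma^\infty=0$. Following [1, Appendix A], an *optimal controller* of $V_p$ is one that attains this supremum at every state. Section V treats controllers that attain it at one state only.

Two facts follow from the definitions. Safe controllers pay no penalty, so

$$V_p\ge V\quad\text{on }\mathcal X_V.\tag{1}$$

Splitting the integral at a finite time $t\le t_f$ gives, for any controller,

$$J(x,u)=\int_{[0,t)}\gamma^s r_s\,ds+\gamma^tJ(x_t,u).\tag{2}$$

**Problem 1.** When does every optimal controller of $(\mathcal P)$ solve $(\mathcal C)$?

## IV. Main Result

We first show that a gap in the values answers Problem 1, and then that large penalties create such a gap.

### A. A Gap in the Values Enforces Safety

**Definition 1** (Safe value function [1]). The function $V_p$ is *safe* if each of its optimal controllers belongs to $\mathfrak U_{\rm safe}$ and is optimal for $(\mathcal C)$.

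We abbreviate

$$M=\sup_{\mathcal X_U}V_p,\qquad m=\inf_{\mathcal X_V}V .$$

In discrete time, let $\mathcal Q_V=f^{-1}(\mathcal X_V)$ be the set of state-input pairs with a viable successor, and let $\mathcal Q_U$ be its complement in $\mathcal X\times\mathcal U$. Put $R_{\mathcal Q_V}=\inf_{\mathcal Q_V}r$ and $R_{\mathcal Q_U}=\sup_{\mathcal Q_U}r$.

**Theorem 1** (Zeroth-order condition [1, Theorem 1]). *The value function $V_p$ is safe whenever*

$$\begin{cases}M<m,&\text{if }\mathbb T=\mathbb R^+,\\ R_{\mathcal Q_U}+\gamma M<R_{\mathcal Q_V}+\gamma m,&\text{if }\mathbb T=\mathbb N.\end{cases}\tag{$\mathcal Z$}$$

*Proof.* See Appendix A. ∎

We write $\alpha$ for the left-hand side of $(\mathcal Z)$. Informally, $\alpha$ is the most that a controller can still earn at the moment it gives up viability. An optimal controller can still earn at least $m>\alpha$ at every viable state, so that moment never comes.

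### B. Large Penalties Open the Gap

**Assumption 1.** There is $T_f\in\mathbb T$ such that $t_f\le T_f$ for all $x\in\mathcal X_U$ and $u\in\mathfrak U$.

Let $R=\sup_{\mathcal X_U\times\mathcal U}r$. Three constants let us treat both time domains together:

| | $\mathbb T=\mathbb R^+$ | $\mathbb T=\mathbb N$ |
|---|---|---|
| $H$ | $\tau(1-\gamma^{T_f})$ | $(1-\gamma^{T_f+1})/(1-\gamma)$ |
| $R_F$ | $0$ | $\sup_{\mathcal X_F\times\mathcal U}r$ |
| $\theta$ | $m$ | $m-(R_{\mathcal Q_U}-R_{\mathcal Q_V})/\gamma$ |

With these, $\sup_{\mathcal X_F}V_p=R_F-p$, and $(\mathcal Z)$ reads $M<\theta$.

**Lemma 1** (Values of unviable states). *Under Assumption 1,*

$$R_F-p\ \le\ M\ \le\ \max\{R_F-p,\ RH-p\gamma^{T_f}\}.\tag{3}$$

*Proof.* The lower bound holds because $\mathcal X_F\subset\mathcal X_U$. For $x\in\mathcal X_U$ and any $u$, identity (2) at $t=t_f\le T_f$ gives

$$J(x,u)\le R\int_{[0,t)}\gamma^s\,ds+\gamma^t(R_F-p).$$

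The right-hand side is affine in $\gamma^t$, so it is largest at $t=0$ or at $t=T_f$. At $t=0$ it equals $R_F-p$. At $t=T_f$ it is at most $RH-p\gamma^{T_f}$, where we use $R_F\le R$ in discrete time. ∎

**Theorem 2** (Penalty threshold). *Under Assumption 1, define*

$$p^\star=\gamma^{-T_f}(RH-\theta),\qquad p_0=R_F-\theta .$$

*For every penalty $p>\max\{p^\star,p_0\}$, condition $(\mathcal Z)$ holds and $V_p$ is safe. If $R\ge0$, then $p>p^\star$ suffices. For $p\le p_0$, condition $(\mathcal Z)$ fails.*

*Proof.* The inequalities $p>p_0$ and $p>p^\star$ say that the two entries of the maximum in (3) are below $\theta$. They thus give $(\mathcal Z)$, and Theorem 1 applies. If $R\ge0$, the second entry dominates the first, because $RH\ge R_F$ and $p\gamma^{T_f}\le p$. If $p\le p_0$, the lower bound in (3) gives $M\ge\theta$. ∎

**Remark 1.** The number $p^\star$ is exactly the threshold of [1, Theorem 2], which is stated there without $p_0$ and for either sign of $R$. Its proof bounds the return from an unviable state by $RH$. This bound can fail when $R<0$, because failing early avoids negative rewards, and Appendix B shows that safety itself can then be lost. Since $(\mathcal Z)$ requires $p>p_0$, Theorem 2 recovers the published statement in every instance in which that statement is true.

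## V. Connections to Other Proofs and Notions of Optimality

### A. The Original Proof

The proof in [1, Appendix A] begins with a lemma that recasts safety as strict suboptimality of unsafe controllers. It then locates the time at which an unsafe trajectory leaves $\mathcal X_V$, and distinguishes whether the exit state has already failed. It opens an $\epsilon$-window around the exit time, splices in a backup controller, and checks that the result is a safe feedback. Finally, it applies dynamic programming to $V$, estimates both returns, and lets $\epsilon\to0$.

Our proof replaces these steps by identity (2) for a single controller. Because it never modifies a controller, Theorem 1 stays valid when $\mathfrak U$ is replaced throughout by any subfamily. The proof also needs only $\alpha<m$, which in discrete time is weaker than $(\mathcal Z)$.

### B. Controllers Optimal at a Single State

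The argument of [1] also covers a controller that attains $V_p$ at just one state. We recover this from the dynamic programming principle, which [1, Eq. (6)] adopts from [9, Lemma I.4.2] as part of its setting. We use it only here, in the form

$$V_p(x)\ge\int_{[0,t)}\gamma^sr_s\,ds+\gamma^tV_p(x_t)\qquad\text{for all }u\in\mathfrak U\text{ and finite }t\le t_f.\tag{4}$$

**Proposition 1.** *Assume $(\mathcal Z)$ and (4). If $x\in\mathcal X_V$ and $J(x,u)=V_p(x)$, then $u$ is safe for $x$ and maximizes $G(x,\cdot)$ among the controllers safe for $x$.*

*Proof.* Comparing (2) with (4) gives $J(x_t,u)\ge V_p(x_t)$. By (1), this is at least $m$ whenever $x_t\in\mathcal X_V$. Lemma 2 and (5) in Appendix A show that $u$ is safe for $x$. Hence $G(x,u)=V_p(x)\ge G(x,b)$ for every $b$ safe for $x$. ∎

### C. Approximately Optimal Controllers

**Proposition 2.** *Assume $(\mathcal Z)$ and let $0\le\varepsilon<m-\alpha$. Every controller with $J(\cdot,u)\ge V_p-\varepsilon$ on $\mathcal X_V$ is safe.*

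*Proof.* Apply (1) and Lemma 2 with $\beta=m-\varepsilon$. ∎

Under Assumption 1, the tolerance $m-\alpha$ tends to infinity with $p$, by (3).

## VI. Discussion and Outlook

Safety under the zeroth-order condition follows from a property of individual trajectories: their remaining return cannot jump over the gap. Optimality serves only to keep that return above the gap on the viability kernel, and the penalty serves only to open the gap.

Like the theorem itself, the argument says nothing when the two ranges of values touch. Moreover, Proposition 2 requires an error bound that is uniform on $\mathcal X_V$, whereas learning algorithms usually control an average. Both situations call for further ideas.

## Appendix

### A. Proof of Theorem 1

Recall that $\alpha=M$ in continuous time and $\alpha=R_{\mathcal Q_U}+\gamma M$ in discrete time.

**Lemma 2** (No crossing). *Let $x\in\mathcal X_V$, $u\in\mathfrak U$, and $\beta>\alpha$. If $J(x_t,u)\ge\beta$ whenever $x_t\in\mathcal X_V$, then $u$ is safe for $x$.*

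*Proof.* Suppose that $t_f<\infty$. The trajectory then starts in $\mathcal X_V$ and ends in $\mathcal X_U$, where $J(\cdot,u)\le V_p\le M$.

If $\mathbb T=\mathbb R^+$, solving (2) for $J(x_t,u)$ shows that this quantity is continuous in $t\in[0,t_f]$. It starts at or above $\beta$, ends at or below $\alpha$, and takes no value in $(\alpha,\beta)$. This contradicts the intermediate value theorem.

If $\mathbb T=\mathbb N$, some step leads from $x_t\in\mathcal X_V$ to $x_{t+1}\in\mathcal X_U$. Then (2) gives the contradiction

$$\beta\le J(x_t,u)=r_t+\gamma J(x_{t+1},u)\le R_{\mathcal Q_U}+\gamma M=\alpha.\qquad∎$$

*Proof of Theorem 1.* Condition $(\mathcal Z)$ implies

$$\alpha<m.\tag{5}$$

In continuous time, this is $(\mathcal Z)$ itself. In discrete time, a trajectory that never fails earns at least $R_{\mathcal Q_V}$ at every step. Thus $m\ge R_{\mathcal Q_V}/(1-\gamma)$, and so $\alpha<R_{\mathcal Q_V}+\gamma m\le m$.

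Let $u$ be an optimal controller. By (1), $J(\cdot,u)=V_p\ge m$ on $\mathcal X_V$, so Lemma 2 with $\beta=m$ shows that $u$ is safe. It therefore pays no penalty, and for all $b\in\mathfrak U_{\rm safe}$ and $x\in\mathcal X_V$,

$$G(x,u)=V_p(x)\ge G(x,b).$$

Integrating against $\mu$ shows that $u$ is optimal for $(\mathcal C)$. ∎

### B. The Threshold $p^\star$ Alone Can Be Too Small

Take $\mathbb T=\mathbb N$, $\gamma=1/2$, $\mathcal X=\{v,w,z\}$, $\mathcal X_F=\{z\}$, and two inputs. From $v$, one input stays at $v$ and the other moves to $z$. From $w$, both move to $z$. The reward is $-4$ at $v$ and $-5$ at $w$ and $z$, whatever the input.

Then $\mathcal X_V=\{v\}$ and $T_f=1$, and

$$R_{\mathcal Q_V}=R_{\mathcal Q_U}=-4,\qquad m=\theta=-8,\qquad R=R_F=-5,\qquad H=\tfrac32 .$$

Hence $p^\star=1$ and $p_0=3$. Staying at $v$ yields $-8$, while leaving yields $-4+\tfrac12(-5-p)$, which is larger for $p<3$. For $p^\star<p<p_0$, every optimal controller therefore fails from the viable state $v$.

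## References

[1] P.-F. Massiani, S. Heim, F. Solowjow, and S. Trimpe, "Safe value functions," *IEEE Transactions on Automatic Control*, pp. 2743–2757, 2023. doi:10.1109/TAC.2022.3200948, arXiv:2105.12204.

[2] J.-P. Aubin, A. M. Bayen, and P. Saint-Pierre, *Viability Theory: New Directions*. Springer, 2011.

[3] G. Thomas, Y. Luo, and T. Ma, "Safe reinforcement learning by imagining the near future," in *Advances in Neural Information Processing Systems*, 2021. arXiv:2202.07789.

[4] G. Nangue Tasse, T. Love, M. Nemecek, S. James, and B. Rosman, "ROSARL: Reward-only safe reinforcement learning," arXiv:2306.00035, 2023.

[5] K. Miller, C. K. Zeitler, W. Shen, K. Hobbs, S. Mitra, J. Schierman, and M. Viswanathan, "Searching for optimal runtime assurance via reachability and reinforcement learning," arXiv:2310.04288, 2023.

[6] P.-F. Massiani, A. von Rohr, L. Haverbeck, and S. Trimpe, "Viability of future actions: Robust safety in reinforcement learning via entropy regularization," in *ECML-PKDD*, 2025. arXiv:2506.10871.

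[7] D. C. H. Tan, F. Acero, R. McCarthy, D. Kanoulas, and Z. Li, "Value functions as control barrier functions: Verification of safe policies using control theory," arXiv:2306.04026, 2023.

[8] S. Prajna and A. Jadbabaie, "Safety verification of hybrid systems using barrier certificates," in *Hybrid Systems: Computation and Control*, 2004.

[9] W. H. Fleming and H. M. Soner, *Controlled Markov Processes and Viscosity Solutions*, 2nd ed. Springer, 2006.
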